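# Deconvolution of Fascicle Mixtures from Few Shells: A Cube Law for Diffusion-Weighted MRI

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid-free methods for diffusion-weighted MRI (DWI), such as elastic basis pursuit, fit each voxel with a nonnegative mixture of fascicles whose directions and axial diffusivities are both unknown. These methods converge to the best fit, but the best fit need not be the true set of fascicles. We determine how many fascicles can be recovered from $s$ shells of measurements, with no separation condition and with all nonnegative mixtures as competitors. One-dimensional theory guarantees $s/2$. We show that the answer is of order $s^3$. It never exceeds the $s$th term of the sequence $2,6,12,21,\dots\sim s^3/12$, and it equals that term when the diffusion weighting is low. In any fixed range of b-values it is at least $s^3/3000$ for all large $s$, however the b-values are placed. In both regimes, unpenalized nonnegative least squares recovers the mixture from $n$ noisy measurements with Earth Mover's error $O(n^{-1/4})$, and with error $O(n^{-1/(4K)})$ uniformly over mixtures of $K$ fascicles. The proof combines a nonnegative polynomial that vanishes on the fascicles with a reflection argument on the Lie sphere.

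## 1 Introduction

A DWI experiment records the signal of a voxel at points $q=\sqrt b\,x$, where $x$ is a unit gradient direction and $b$ is the diffusion weighting. The points that share a b-value form a *shell*. For a voxel crossed by $K$ fascicles, a standard model is

$$y_i=\sum_{k=1}^K w_k\exp\{-(a_k\cdot q_i)^2\}+\epsilon_i. \tag{1}$$

Here $w_k\ge0$ is the weight of a fascicle, $\pm a_k/|a_k|$ is its direction, and $|a_k|^2$ is its axial diffusivity. The radial diffusivity is taken to be zero. A known common value only multiplies each shell by a known factor.

Zheng, Pestilli and Rokem [1] introduced elastic basis pursuit (EBP) to fit such models by least squares, with no grid and no bound on $K$. They proved that its objective converges to the global minimum, and they simulated model (1) to compare the fitted and true fascicles in Earth Mover's distance (EMD). They also pointed out that recovery theorems of the kind known in super-resolution [2] were missing for more general mixtures. The obstacle in DWI is that the parameter $a$ ranges over a three-dimensional region, while the data lie on a few two-dimensional spheres. However densely the shells are sampled, many mixtures share the same signal. We ask when sparsity and nonnegativity remove this ambiguity.

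### 1.1 Identifying a mixture - existing approaches

Spherical deconvolution [3] avoids the problem by fixing the diffusivity in advance. When diffusivities are free, degeneracies are known even within parametric models [4, 5]. Those results do not say when a finite mixture is unique among all mixtures, which is what a nonparametric fit requires.

In one dimension, a nonnegative measure with $K$ atoms is determined by $2K+1$ measurements from a Chebyshev system, without separation [6, 7]. Applied along each gradient direction, this shows that $2K$ shells and an unweighted image suffice for (1). Multivariate versions for product kernels also use a number of functions per coordinate that is linear in $K$ [8]. Sums of squares give uniqueness from polynomial moments of a degree that depends on the configuration [9], but collinear atoms force that degree to be linear in $K$. Harmonic moments determine a finite set of point sources among other finite sets [10], a smaller class of competitors than ours.

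### 1.2 Shells and polyharmonic moments

Each shell measures one radial moment of the mixture for every spherical harmonic. At low b-values, $s$ shells therefore measure, approximately, the integrals of all even polynomials $h$ with $\Delta^sh=0$. Among these integrals and the total weight, one can find the integral of $P^2$ for any even or odd polynomial $P$ of degree $s$. Such a $P$ can be made to vanish on about $s^3/12$ fascicles, which suggests a cube law. Kounchev and Render [11] studied the determination of measures on an algebraic set by polyharmonic moments, and Render [12] proved the decomposition of polynomials that we use at low b-values. These are the closest antecedents of our argument.

Two difficulties remain. First, $P$ confines a competing mixture only to a surface, which may be singular and may degenerate as fascicles merge. Second, at fixed b-values the shells do not measure polynomials exactly, so even this confinement is approximate. We overcome both with a quantitative estimate that is uniform over all configurations.

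## 2 The Capacity of a Multi-Shell Acquisition

### 2.1 Setting

Let $\Theta=\{a\in\mathbb R^3:|a|^2\le\lambda_{\max}\}$. A *mixture* is a finite nonnegative Borel measure $\mu$ on $\Theta$ that is invariant under $a\mapsto-a$. It is *$K$-sparse* if it is supported on a set $\{\pm a_1,\dots,\pm a_K\}$. Its signal is

$$S_\mu(q)=\int f_q(a)\,d\mu(a),\qquad f_q(a)=e^{-(a\cdot q)^2}.$$

Given b-values $0<b_1<\dots<b_s$, the acquisition set consists of the $s$ shells and the unweighted image:

$$\mathcal A=\{0\}\cup\sqrt{b_1}\,S^2\cup\dots\cup\sqrt{b_s}\,S^2 .$$

We write $B=b_s\lambda_{\max}$, which does not depend on the choice of units. A mixture is *identified* if no other mixture, sparse or not, has the same signal on $\mathcal A$. The *capacity* $K^*$ is the largest $K$ for which every $K$-sparse mixture is identified.

### 2.2 Capacity Results

*(All proofs are given in Section 5.)*

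Define

$$N_s=\sum_{r=0}^{\lfloor s/2\rfloor}\binom{s-2r+2}{2}=\frac{s^3}{12}+O(s^2).$$

This is the dimension of the space of polynomials on $\mathbb R^3$ that have degree at most $s$ and the same parity as $s$.

**Theorem 1.**

*(a) For every $s\ge1$ and all b-values, $K^*\le N_s-1$.*

*(b) For every $s\ge1$ there is $B_s>0$ such that $K^*=N_s-1$ whenever $B\le B_s$.*

*(c) For every $B_0>0$ there is $s_*$ such that $K^*\ge\lfloor s^3/3000\rfloor$ whenever $s\ge s_*$ and $B\le B_0$.*

Thus the number of shells needed for $K$ fascicles is of order $K^{1/3}$. No genericity is assumed, either of the fascicles or of the b-values.

### 2.3 Estimation Results

For each $n$, let $q_1,\dots,q_n\in\mathcal A$ be a design, and put $\|g\|_n^2=n^{-1}\sum_i g(q_i)^2$. We assume that the empirical measures of the designs converge weakly to a probability measure with support $\mathcal A$.

We write $\operatorname{EMD}(\mu,\nu)$ for the Wasserstein-1 distance between the mixtures after normalizing them to total weight one. (The zero mixture is normalized arbitrarily.) The ground distance is the Frobenius distance $\|aa^T-a'a'^T\|_F$ between diffusion tensors.

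**Theorem 2.** *Let $K\ge1$. Assume either that $B\le B_s$ and $K\le N_s-1$, or that $B\le B_0$, $s\ge s_*$ and $K\le s^3/3000$. There are $n_0$ and $C$ such that the following holds for all $n\ge n_0$ and every $K$-sparse $\mu$ of total weight one, with a constant $C_\mu$ that may also depend on $\mu$.*

*(a) Every mixture $\nu$ satisfies*

$$\operatorname{EMD}(\mu,\nu)\le\min\left\{C\|S_\nu-S_\mu\|_n^{1/(2K)},\ C_\mu\|S_\nu-S_\mu\|_n^{1/2}\right\}.$$

*(b) Let $y_i=S_\mu(q_i)+\epsilon_i$, where the errors are uncorrelated, with mean zero and variance at most $\sigma^2$. Let $\hat\nu$ be any estimator whose loss $\|y-S_{\hat\nu}\|_n^2$ is within $\sigma^2/n$ of the infimum over all mixtures. Then $\mathbb E\|S_{\hat\nu}-S_\mu\|_n^2\le C\sigma^2/n$, and*

$$\mathbb E\operatorname{EMD}(\mu,\hat\nu)\le\min\left\{C(\sigma^2/n)^{1/(4K)},\ C_\mu(\sigma^2/n)^{1/4}\right\}.$$

The estimator uses no penalty and does not know $K$. Since the kernel is positive, the convergence theorem of [1] shows that EBP, with the oracle assumed there, meets the condition in (b) after finitely many iterations when $\sigma>0$.

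The exponent $1/(2K)$ in (a) cannot be improved. Place diffusivities $\lambda+ih$, $0\le i\le2K$, on one axis, with weights $2^{1-2K}\binom{2K}{i}$. Assign the odd $i$ to $\mu$ and the even $i$ to $\nu$. The signals differ by $O(h^{2K})$, while the EMD is at least $h$.

## 3 DWI Results and Discussion

Theorem 2 also controls the fiber orientation distribution. If the true diffusivities are at least $\lambda_{\min}>0$, the angle between the axes of $a$ and $a_k$ is at most $\frac{\pi}{2}\|aa^T-a_ka_k^T\|_F/\lambda_{\min}$. So the angular EMD used in [1] obeys the same bounds.

For the smallest acquisitions, no restriction on the b-values is needed.

**Proposition 3.** *For all b-values, $K^*=2$ when $s=1$, and $3\le K^*\le6$ when $s=2$.*

The experiments in [1] use one shell and, in simulation, three fascicles. In the worst case this is one fascicle too many, and any second shell restores uniqueness.

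The ambiguous mixtures that prove Theorem 1(a) have small diffusivities. The cube law does not depend on this.

**Proposition 4.** *Fix $B_0$ and $0\le\lambda_{\min}<\lambda_{\max}$. There is $C$ such that, for all large $s$ and all b-values with $B\le B_0$, some $Cs^3$-sparse mixture has the same signal on $\mathcal A$ as a different mixture. Both mixtures have all their diffusivities in $[\lambda_{\min},\lambda_{\max}]$.*

The assumption on radial diffusivity is essential. If it is free for each fascicle, consider $s+2$ tensors $D+t_iI$. The vectors $(1,e^{-b_1t_i},\dots,e^{-b_st_i})$ are linearly dependent, and the smaller side of a dependence is an unidentified mixture with at most $\lfloor s/2\rfloor+1$ components. The capacity is then at most $s/2$.

The proofs of Theorems 1 and 2 use the kernel only through its analyticity and the coefficient bound (6). For the kernel $\cos(a\cdot q)$, the ratio in (6) is $1/((2j+2)(2l+2j+3))$, so the bound holds again. Hence the same cube law governs the recovery of a centrally symmetric nonnegative measure from its Fourier transform on $s$ spheres and at the origin.

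These results have limitations. We give no numerical values for $B_s$, $s_*$ or $n_0$, and the constants in Theorem 2 depend on $K$, the b-values and the designs and may be very large. Theorem 2(b) assumes centered noise, so Rician bias is covered only through part (a). We do not know whether $K^*=N_s-1$ for all b-values when $s\ge2$.

## 4 Conclusions

When each fascicle has its own direction and axial diffusivity, the number of fascicles that nonnegativity identifies grows as the cube of the number of shells. At low diffusion weighting this number is exactly $N_s-1$. In the regimes of Theorem 2, the global minimum computed by EBP recovers the fascicles at explicit rates, however close together they are.

## 5 Supplemental Material

Unless stated otherwise, units are chosen so that $\Theta=\{|a|\le1/9\}$. Then $b_s=81B$. We write $T(f)=\int f\,dT$.

### 5.1 Moments on the Lie sphere

The Lie sphere is $\Sigma=\{e^{i\theta}\omega:\theta\in\mathbb R,\ \omega\in S^2\}\subset\mathbb C^3$. We give it the probability measure under which $\theta$ and $\omega$ are independent and uniform. Let $\|\cdot\|$ and $\|\cdot\|_\infty$ denote the $L^2$ and supremum norms on $\Sigma$.

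Let $\mathcal P$ be the space of even polynomials with real coefficients, and let $H$ be its closure in $L^2(\Sigma)$. Writing $f_m$ for the homogeneous part of degree $m$, we have $\langle f,g\rangle=\sum_m\int_{S^2}f_mg_m$. So $H$ is a real Hilbert space.

Let $Y$ run over an orthonormal basis of the real solid harmonics of even degree. The letter $l$ always denotes the degree of $Y$. The polynomials

$$e_{Y,j}(a)=(a\cdot a)^jY(a),\qquad j\ge0,$$

form an orthonormal basis of $H$, and we write $U_{Y,j}=\langle U,e_{Y,j}\rangle$.

For real $a$, the addition theorem gives $|Y(a)|\le\sqrt{2l+1}\,|a|^l$. It also shows that the squares of the basis elements of degree $m$ sum to $\binom{m+2}2|a|^{2m}$. By Cauchy–Schwarz, every $f\in\mathcal P$ satisfies

$$\max_\Theta|f|\le2\|f\|,\qquad \|f\|_\infty\le(\deg f+1)^{3/2}\|f\|. \tag{2}$$

Hence a symmetric signed measure $T$ on $\Theta$ is a bounded functional on $H$. We identify it with its representer, so that $T(f)=\langle T,f\rangle$ and $\|T\|$ is the norm in $H$. This norm is positive if $T\neq0$.

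The map $q\mapsto f_q$ is continuous into $H$, with $\|f_q\|\le e^{|q|^2}$. So the signal $S_U(q)=\langle U,f_q\rangle$ is defined for every $U\in H$. We call $U$ *invisible* if $S_U=0$ on $\mathcal A$.

For even $m$ and a unit vector $x$, the Funk–Hecke formula gives

$$\langle U,(a\cdot x)^m\rangle=\sum_{l+2j=m}\beta_{ml}\,U_{Y,j}\,Y(x),\qquad \beta_{ml}=\frac{m!}{(m-l)!!\,(m+l+1)!!}. \tag{3}$$

The numbers $\beta_{ml}$ decrease in $l$, and $\beta_{mm}=\prod_{i\le m}i/(2i+1)\ge3^{-m}$. Therefore

$$\|U_m\|\le3^m\max_{|x|=1}|\langle U,(a\cdot x)^m\rangle|. \tag{4}$$

Put $s_0=s+1$, and $s_l=s$ for $l\ge2$.

**Lemma 1.** *There are numbers $\gamma_{lij}$, for $0\le i<s_l\le j$, with $|\gamma_{lij}|\le(2b_s)^{j-i}/(j-i)!$ and the following property. Define*

$$\psi_{li}(t)=t^i+\sum_{j\ge s_l}\gamma_{lij}t^j,\qquad v_{Y,i}(a)=Y(a)\,\psi_{li}(a\cdot a). \tag{5}$$

*Then $U\in H$ is invisible if and only if $\langle U,v_{Y,i}\rangle=0$ for all $Y$ and all $i<s_l$. The same criterion holds for compactly supported symmetric signed measures on $\mathbb R^3$.*

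**Proof.** By (3), the coefficient of $Y$ in $x\mapsto S_U(\sqrt b\,x)$ is $b^{l/2}F_Y(b)$, where

$$F_Y(b)=\sum_jc_{lj}U_{Y,j}b^j,\qquad c_{lj}=\frac{(-1)^{l/2+j}\beta_{l+2j,l}}{(l/2+j)!}\ne0 .$$

Direct calculation gives

$$\left|\frac{c_{l,j+1}}{c_{lj}}\right|=\frac{l+2j+1}{(j+1)(2l+2j+3)}\le\frac1{j+1}. \tag{6}$$

So $F_Y$ is entire, and $|c_{lj}/c_{li}|\le i!/j!$ for $j\ge i$.

Invisibility means that each $F_Y$ vanishes at $s_l$ nodes $z_1,\dots,z_{s_l}$. These are the b-values, together with $0$ when $l=0$. Equivalently, the polynomial interpolating $F_Y$ at the nodes is zero.

In Newton's form, the interpolant of $b^j$ is $\sum_{p<s_l}d_p\prod_{r\le p}(b-z_r)$, with divided differences $|d_p|\le\binom jpb_s^{j-p}$. Its coefficient $r_{ij}$ of $b^i$ therefore satisfies

$$|r_{ij}|\le\sum_p\binom jp\binom pi b_s^{j-i}\le\binom ji(2b_s)^{j-i}.$$

Set $\gamma_{lij}=r_{ij}c_{lj}/c_{li}$. The coefficient of $b^i$ in the interpolant of $F_Y$ is then $c_{li}\langle U,v_{Y,i}\rangle$. For a compactly supported measure the moments grow at most geometrically in $j$, and the same proof applies. $\Box$

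### 5.2 Consequences of nonnegativity

In this subsection $T=\nu-\mu$, where $\mu$ is $K$-sparse and $\nu$ is any mixture. The use of Newton interpolation in the next lemma follows Wu and Yang [14].

**Lemma 2.** *Let $t(a)=a^TAa$, with $A$ real symmetric of operator norm at most one, and let $I=[-1/81,1/81]$. For every $\phi\in C^{2K}(I)$,*

$$|T(\phi\circ t)|\le\|T\|\sum_{i=0}^{2K}\frac{2^i}{i!}\max_I|\phi^{(i)}|. \tag{7}$$

*Moreover, the part of $T$ of degree greater than $M$ has norm at most $2^{15K-M}\|T\|$.*

**Proof.** Let $z_1,\dots,z_{2K}$ list each of $t(a_1),\dots,t(a_K)$ twice, and put $\pi_i=\prod_{r\le i}(t-z_r)$. Newton's formula gives

$$\phi\circ t=\sum_{i<2K}d_i\pi_i+g\,\pi_{2K},$$

where $|d_i|\le\max_I|\phi^{(i)}|/i!$, and $|g|\le\max_I|\phi^{(2K)}|/(2K)!$ on $\Theta$. The polynomial $\pi_{2K}$ is nonnegative and vanishes on the support of $\mu$. Hence $|T(g\pi_{2K})|\le\max|g|\cdot T(\pi_{2K})$. Since $|t|\le1$ on $\Sigma$, we have $|T(\pi_i)|\le2^i\|T\|$, and (7) follows.

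Now take $A=xx^T$ and $\phi(t)=t^p$. The sum in (7) is at most $162^{2K}(2/81)^p$. By (4),

$$\|T_{2p}\|\le162^{2K}(2/9)^p\|T\|\le2^{15K-2p}\|T\|.$$

Sum over $2p>M$. $\Box$

Let $\mathcal C_K$ be the closure in $H$ of the set of all $T/\|T\|$ with $T\neq0$. The tail bound of Lemma 2 passes to the closure, so $\mathcal C_K$ is a **compact** subset of the unit sphere. If $\mathcal C_K$ has no invisible element, then $K^*\ge K$.

**Lemma 3.** *Let $K<N_d$ and $U\in\mathcal C_K$. There is $Q\in\mathcal P$, nonnegative on $\mathbb R^3$, with $\deg Q\le2d$ and $\|Q\|=1$, such that*

$$|\langle U,Qf\rangle|\le2\|f\|\,\langle U,Q\rangle\qquad\text{for all }f\in\mathcal P. \tag{8}$$

**Proof.** Suppose first that $U=T/\|T\|$. By counting dimensions, some nonzero polynomial $P$ of degree at most $d$, with the parity of $d$, vanishes at every $\pm a_k$. Put $Q=P^2/\|P^2\|$. By (2),

$$|T(Qf)|=|\nu(Qf)|\le2\|f\|\,\nu(Q)=2\|f\|\,T(Q).$$

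The admissible polynomials $Q$ form a compact set in a finite-dimensional space, so the statement passes to limits. $\Box$

### 5.3 Two lemmas on polynomials

The first lemma is due to Render [12]. We include a proof of the case we need.

**Lemma 4.** *Let $Q\in\mathcal P$ be nonzero, nonnegative and of degree $2p$. Every $f\in\mathcal P$ can be written as $Qg+h$, where $g\in\mathcal P$ and $h$ is a combination of the $e_{Y,j}$ with $j<p$.*

**Proof.** The kernel of $\Delta^p$ in $\mathcal P$ is spanned by the $e_{Y,j}$ with $j<p$. So it suffices to show that $g\mapsto\Delta^p(Qg)$ is onto. This map does not increase degree, so it suffices to show that it is injective.

Suppose $\Delta^p(Qg)=0$, with $g\neq0$ of degree $m$. Then $\Delta^p(Q_{2p}g_m)=0$, so on $S^2$ the function $Q_{2p}g_m$ contains only harmonics of degree greater than $m$. It is therefore orthogonal to $g_m$, that is, $\int_{S^2}Q_{2p}g_m^2=0$. This is impossible, because $Q_{2p}$ is nonnegative and nonzero. $\Box$

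**Lemma 5.** *If $Q,W\in\mathcal P$ have degrees at most $p$ and $M$, where $1\le p\le M$, then*

$$\|QW\|\ge(2M+1)^{-3/2}\left(\frac{p}{2e^4M}\right)^{p}\|Q\|_\infty\|W\|.$$

**Proof.** We use a classical fact [13]. The closed Lie ball $\mathcal L\subset\mathbb C^3$ is the unit ball of a complex norm, it contains $\Sigma$, and every polynomial attains its maximum modulus over $\mathcal L$ on $\Sigma$. By the one-variable Bernstein inequality, it follows that $|F|\le r^{\deg F}\|F\|_\infty$ on $r\mathcal L$, for every polynomial $F$ and $r\ge1$.

Choose $u_0,u_1\in\Sigma$ maximizing $|W|$ and $|Q|$ respectively. Put $u(z)=u_0+z(u_1-u_0)$ and $h=p/M$. On the circle $|z|=h$ we have $u(z)\in(1+2h)\mathcal L$, and so

$$|QW(u(z))|\le(1+2h)^{2M}\|QW\|_\infty\le e^{4p}\|QW\|_\infty .$$

Let $G$ denote the geometric mean of the modulus on this circle, that is, the Mahler measure. It is multiplicative. Jensen's formula gives $G(W\circ u)\ge|W(u_0)|$. If $Q\circ u=c\prod_i(z-\zeta_i)$, it also gives $G(Q\circ u)=|c|\prod_i\max(h,|\zeta_i|)$. Since $|1-\zeta|\le(2/h)\max(h,|\zeta|)$, we obtain $G(Q\circ u)\ge(h/2)^p|Q(u_1)|$. Therefore

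$$e^{4p}\|QW\|_\infty\ge(h/2)^p\|Q\|_\infty\|W\|_\infty .$$

Apply (2) to $QW$. $\Box$

### 5.4 Proofs

**Proof of Theorem 1(c).** Put

$$d=\lfloor4s/25\rfloor,\qquad K=\lfloor s^3/3000\rfloor,\qquad M=3d^3 .$$

For large $s$ we have $K\le d^3/12<\frac12\binom{d+3}3\le N_d$. Suppose that $U\in\mathcal C_K$ is invisible, and take $Q$ from Lemma 3.

*Step 1: $U$ is close to a polynomial divisible by $(a\cdot a)^{2d}$.* For $i<2d$, Lemma 1 gives

$$|U_{Y,i}|\le\sum_{r>s-2d}\frac{(2b_s)^r}{r!}|U_{Y,i+r}|.$$

By Minkowski's inequality, the projection of $U$ onto the span of the $e_{Y,i}$ with $i<2d$ has norm at most

$$\eta_1=\sum_{r>s-2d}\frac{(162B_0)^r}{r!}\le d^{-(4.25-o(1))d}.$$

Here we used $s-2d\ge4.25d$, and the $o(1)$ depends only on $s$ and $B_0$. The polynomial $Q$ lies in this span, so $\langle U,Q\rangle\le\eta_1$.

By Lemma 2, the part of $U$ of degree greater than $M$ has norm at most $\eta_2=2^{-d^3}$. Let $W$ be the projection of $U$ onto the span of the $e_{Y,j}$ with $j\ge2d$ and degree at most $M$. Then $\|U-W\|\le\eta_1+\eta_2$, and $\|W\|\ge1/2$ for large $s$.

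*Step 2: reflection.* Define

$$f(a)=W(a)\sum_{m\le2d}\frac{Q_m(a)}{(a\cdot a)^m}.$$

Because $(a\cdot a)^{2d}$ divides $W$, we have $f\in\mathcal P$. At a point $a=e^{i\theta}\omega$ of $\Sigma$,

$$\frac{Q_m(a)}{(a\cdot a)^m}=e^{-im\theta}Q_m(\omega)=\overline{Q_m(a)}.$$

So $f=\overline QW$ on $\Sigma$. Consequently $\|f\|=\|QW\|$ and $\langle W,Qf\rangle=\|QW\|^2$. Using (8) and Step 1,

$$\|QW\|^2\le|\langle U,Qf\rangle|+\|U-W\|\,\|Qf\|\le\big(2\eta_1+(\eta_1+\eta_2)\|Q\|_\infty\big)\|QW\|.$$

Since $\|Q\|_\infty\ge\|Q\|=1$, this gives

$$\|QW\|\le3(\eta_1+\eta_2)\|Q\|_\infty\le d^{-(4.25-o(1))d}\,\|Q\|_\infty .$$

*Step 3: contradiction.* Lemma 5, with $p=2d$, gives

$$\|QW\|\ge\tfrac12(6d^3+1)^{-3/2}(3e^4d^2)^{-2d}\|Q\|_\infty=d^{-(4+o(1))d}\,\|Q\|_\infty .$$

The two bounds are incompatible once $s$ exceeds a threshold that depends only on $B_0$. So $\mathcal C_K$ has no invisible element. $\Box$

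**Proof of the lower bound in Theorem 1(b).** Let $K=N_s-1$. Suppose there is a sequence of acquisitions with $b_s\to0$, each having an invisible element in $\mathcal C_K$. By compactness, a subsequence of these elements converges to some $U\in\mathcal C_K$. By Lemma 1, $U_{Y,i}=0$ whenever $i<s_l$.

Take $Q$ from Lemma 3 with $d=s$. Every basis element of degree at most $2s$ has $i<s_l$, so $\langle U,Q\rangle=0$. By (8), $U$ is orthogonal to $Q\mathcal P$. By Lemma 4, it is then orthogonal to all of $\mathcal P$, which contradicts $\|U\|=1$. So $\mathcal C_K$ has no invisible element when $B$ is small enough. $\Box$

The matching upper bound is part (a). For it we need an extremal configuration. Let

$$\Lambda_i=\{(u,v,1):u,v\in\mathbb Z_{\ge0},\ u+v\le i\},\qquad X=\bigcup_{r=0}^{\lfloor s/2\rfloor}(r+1)\Lambda_{s-2r}.$$

The set $X$ has $N_s$ points.

**Lemma 6.** *No nonzero nonnegative $Q\in\mathcal P$ of degree at most $2s$ vanishes on $X$.*

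**Proof.** Suppose $Q$ does, and let $Q_{2i}$ be its lowest nonzero homogeneous part, which is nonnegative. Let $\xi\in\Lambda_i$. The polynomial $t^{-i}Q(\sqrt t\,\xi)$ has degree at most $s-i$ and is nonnegative for $t>0$. It has $\lfloor(s-i)/2\rfloor+1$ positive zeros, each at least double. So it is zero, and $Q_{2i}(\xi)=0$.

Thus $G(u,v)=Q_{2i}(u,v,1)$ is nonnegative, has degree at most $2i$, and vanishes at the integer points with $u,v\ge0$ and $u+v\le i$. We show by induction on $i$ that any such $G$ is zero, which gives a contradiction. The case $i=0$ is clear. For $i\ge1$, the polynomial $G(u,0)$ has $i+1$ double zeros, so $v$ divides $G$. By nonnegativity, $v^2$ divides $G$. After a shift in $v$, the quotient satisfies the hypothesis for $i-1$. $\Box$

**Proof of Theorem 1(a).** Let $\mu$ put unit weight on each point of $\pm X$. We work on $\mathbb R^3$ with b-values $\tau b_1,\dots,\tau b_s$. For all small $\tau$ we construct a different mixture with the same signal, supported in a ball that does not depend on $\tau$. Dilating both mixtures by $\sqrt\tau$ then proves the claim.

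Call $(Y,i)$ *low* if $l+2i\le2s$. Call it *high* if it is not low and $i<s_l$. High pairs have $l\ge2$ and $l+2i\ge2s+2$.

*Step 1: a family of perturbations.* By Lemma 6 and the supporting hyperplane theorem, the vector of low moments of $\mu$ is interior to the convex cone generated by point evaluations. Enclose it in the interior of a simplex in that cone, and represent each vertex by a finitely supported symmetric nonnegative measure. After a dilation, these measures and $\mu$ lie in the unit ball. Barycentric coordinates give $\delta>0$ and an affine family $\nu_z$, nonnegative for $|z|_\infty\le\delta$, such that

$$(\nu_z-\mu)(e_{Y,i})=z_{Y,i}\qquad\text{for all low }(Y,i).$$

*Step 2: the low equations.* Fix $R\ge2$. Let $u_p$ be the uniform probability measure on the sphere of radius $R\sqrt p$, and put

$$\rho=c_0R^{-2s}\sum_{p=1}^su_p,\qquad c_0=\frac{\delta}{2s^{s+1}}.$$

The low moments of $\rho$ lie in $[0,\delta/2]$. By Lemma 1, $\psi_{li}(t)\to t^i$ as $\tau\to0$, uniformly in $l$ and in bounded $t$. Hence the equations

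$$(\nu_z-\mu+\rho)(v_{Y,i})=0,\qquad (Y,i)\text{ low},$$

form a square affine system in $z$ that tends to $z_{Y,i}=-\rho(e_{Y,i})$. For small $\tau$ it has a solution with $|z|_\infty\le\delta$, which we fix.

*Step 3: the high equations.* We look for a correction

$$\chi=\sum_{Y:\,l\ge2}\ \sum_{p=1}^s t_{Y,p}\,Y(a/|a|)\,u_p$$

with $\chi(v_{Y,i})=0$ for low pairs and $\chi(v_{Y,i})=-(\nu_z-\mu)(v_{Y,i})$ for high pairs. The prescribed values are $O(\sqrt{2l+1})$. For $l=0$ the conditions hold automatically. For $l\ge2$,

$$R^{-l-2i}\chi(v_{Y,i})=\sum_{p=1}^s\big(t_{Y,p}\,p^{l/2}\big)\,R^{-2i}\psi_{li}(R^2p),\qquad 0\le i<s .$$

As $\tau\to0$, the matrix of this system tends to the Vandermonde matrix $(p^i)$, uniformly in $l$. So for small $\tau$ there is a solution with

$$|t_{Y,p}|\le C\sqrt{2l+1}\,R^{-\max(l,2s+2)},$$

where $C$ does not depend on $R$, $\tau$ or $Y$. The density of $\chi$ with respect to each $u_p$ is therefore at most

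$$C\sum_l(2l+1)^2R^{-\max(l,2s+2)}\le C'R^{-2s-2}.$$

Choose $R$ with $C'R^{-2}<c_0$, and then $\tau$ small. The measure $\nu=\nu_z+\rho+\chi$ is nonnegative. It has a nonzero nonatomic part, so $\nu\ne\mu$. Since $\rho$ annihilates every $v_{Y,i}$ with $l\ge2$, the difference $\nu-\mu$ satisfies all the equations of Lemma 1. $\Box$

**Proof of Theorem 2.** We have shown that $\mathcal C_K$ has no invisible element. The family $\{S_U:U\in\mathcal C_K\}$ is compact in $C(\mathcal A)$. So $\|S_U\|_n^2$ converges uniformly on $\mathcal C_K$, and its limit is continuous and strictly positive. Hence, for $n\ge n_0$ and all $T=\nu-\mu$,

$$\|T\|\le C\|S_T\|_n. \tag{9}$$

(a) It suffices to bound the EMD in terms of $\delta=\|T\|$. Since $\Theta$ is bounded, we may assume that $\delta$ is small. We have $|\nu(\Theta)-1|\le\delta$, so by (2) normalizing $\nu$ at most triples $\delta$. We therefore take $\nu$ to be a probability measure.

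Put $D_k=a_ka_k^T$ and $\Pi(a)=\prod_k\|aa^T-D_k\|_F^2$. Then $\nu(\Pi)=T(\Pi)\le C\delta$. Let $\nu'$ be obtained from $\nu$ by moving every tensor to the nearest $D_k$. By Jensen's inequality,

$$\operatorname{EMD}(\nu,\nu')\le C\delta^{1/(2K)}.$$

We compare $\mu$ with $\nu'$ through a one-dimensional projection, as in [15]. There is a symmetric $A$ with $\|A\|_F=1$ and

$$|\operatorname{tr}A(D_k-D_{k'})|\ge c_K\|D_k-D_{k'}\|_F\qquad\text{for all }k,k',$$

where $c_K>0$ depends only on $K$. Indeed, a uniformly random $A$ works with positive probability, by a union bound. With $t(a)=a^TAa$, Kantorovich duality gives

$$c_K\operatorname{EMD}(\mu,\nu')\le\operatorname{EMD}(\nu,\nu')+\sup_\phi|T(\phi\circ t)|,$$

where $\phi$ ranges over 1-Lipschitz functions with $\phi(0)=0$. Mollify $\phi$ at scale $h\le1$ and apply (7). This bounds the supremum by $2h+Ch^{1-2K}\delta$. Taking $h=\delta^{1/(2K)}$ proves the first bound.

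For fixed $\mu$, list its distinct tensors only. Then $\Pi(a)\ge c_\mu\min_k\|aa^T-D_k\|_F^2$, so $\operatorname{EMD}(\nu,\nu')\le C_\mu\delta^{1/2}$. Choose polynomials $p_k$ in $aa^T$ that equal one at $D_k$ and zero at the other $D_{k'}$. The weights that $\mu$ and $\nu'$ give to $D_k$ differ by at most

$$|T(p_k)|+\operatorname{Lip}(p_k)\operatorname{EMD}(\nu,\nu')\le C_\mu\delta^{1/2}.$$

This proves the second bound.

(b) Put $T=\hat\nu-\mu$ and $Z=\|n^{-1}\sum_i\epsilon_if_{q_i}\|$, so that $\mathbb EZ^2\le e^{2b_s}\sigma^2/n$. Compare the losses of $\hat\nu$ and $\mu$, and use (9):

$$\|S_T\|_n^2\le2Z\|T\|+\sigma^2/n\le2CZ\|S_T\|_n+\sigma^2/n .$$

Thus $\|S_T\|_n^2\le4C^2Z^2+2\sigma^2/n$. Take expectations, and apply (a) with Jensen's inequality. $\Box$

**Proof of Proposition 3.** The upper bounds are Theorem 1(a). Let $\nu$ have the same signal as $\mu$ on $\mathcal A$.

Suppose first that $\mu$ is supported in a plane $x^\perp$, with $|x|=1$. Then $S_\nu(0)=S_\nu(\sqrt{b_1}\,x)$, so $\nu$ is supported in that plane too. Both signals then depend only on the projection of $q$ onto the plane, and the projection of a shell is a disc. By analyticity the signals agree everywhere. So all moments agree, and $\nu=\mu$. This covers two fascicles, and three that are linearly dependent.

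Now let $s=2$, and let $a_1,a_2,a_3$ be linearly independent. For each choice of signs $\varsigma_k$, there are a unit vector $x$ and $c>0$ with $a_k\cdot x=\varsigma_kc$ for all $k$. Some nonzero combination of $1,e^{-b_1t},e^{-b_2t}$ has a double zero at $t=c^2$. Such a combination has at most two real zeros, counted with multiplicity, so it has a fixed sign elsewhere. Integrating it at $t=(a\cdot x)^2$ shows that $\nu$ is supported on $\{(a\cdot x)^2=c^2\}$.

So every $a=\sum_kz_ka_k$ in the support of $\nu$ satisfies $(\sum_k\varsigma_kz_k)^2=1$ for all signs. This forces $a=\pm a_k$ for some $k$. Finally, if $x$ is a unit vector orthogonal to two of the $a_k$, then $S_\nu(0)-S_\nu(\sqrt{b_1}\,x)$ determines the weight of the third. $\Box$

**Proof of Proposition 4.** Use units in which $\lambda_{\max}=1$, so that $b_s\le B_0$. Fix $\lambda_{\min}<t_0<t_1<t_2<1$, and put $I=[t_0,t_1]$ and $I'=[t_2,1]$. Let $\Psi_l$ be the span of the $\psi_{li}$, $i<s_l$. We claim that for large $s$, every $l$, and $J\in\{I,I'\}$,

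$$\max_{[0,1]}|\psi|\le C_1^s\int_J|\psi|\qquad\text{for all }\psi\in\Psi_l . \tag{10}$$

Write $\psi=\sum_iz_i\psi_{li}$, and let $p$ be its Taylor polynomial of degree $2s$. By (5), the $z_i$ are among the coefficients of $p$. By Lemma 1, on $[0,1]$,

$$|\psi-p|\le(s+1)\max_i|z_i|\sum_{r>s}\frac{(2B_0)^r}{r!}.$$

Expanding $p$ in the Legendre polynomials of $J$ shows that the absolute values of its coefficients sum to at most $C_0^s\int_J|p|$. The sum over $r$ decays faster than any exponential in $s$, so (10) follows.

By (10) and the Hahn–Banach theorem, a signed measure on $[0,1]$ of total variation $V$ agrees on $\Psi_l$ with a density on $J$ that is bounded by $C_1^sV$. In particular, there is a signed measure $\alpha$ on $I$, of total variation at most $C_1^s$, such that

$$\int\psi\,d\alpha=-\int_{I'}\psi\,dt\qquad\text{for all }\psi\in\Psi_0 .$$

By Carathéodory's theorem we may take $\alpha$ to have at most $s+2$ atoms.

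Let $\Omega$ be a symmetric probability measure on $S^2$, with $O(L^2)$ atoms, that integrates polynomials of degree at most $L$ exactly. A symmetrized product Gauss rule will do. In the coordinates $a=\sqrt t\,\omega$, put $T_0=\alpha\otimes\Omega$ and $\rho=1_{I'}\,dt\otimes d\omega$. Then $T_0+\rho$ annihilates every $v_{Y,i}$ with $l\le L$.

For $l>L$, the functional $\psi\mapsto T_0\big(Y(a)\psi(|a|^2)\big)$ is given by a measure of total variation at most $\sqrt{2l+1}\,C_1^st_1^{l/2}$. On $\Psi_l$ it is therefore cancelled by a measure $g_Y(t)Y(\omega)\,\rho$ with

$$|g_Y|\le\sqrt{2l+1}\,C_1^{2s}(t_1/t_2)^{l/2}.$$

This measure does not affect the equations for any other harmonic. Take $L=C_2s$, with $C_2$ large enough that $\sum_{l>L}|g_YY|<1$. By Lemma 1, the nonzero signed measure

$$T=T_0+\Big(1+\sum_{l>L}g_YY\Big)\rho$$

is invisible. Its negative part is that of $T_0$, which has $O(sL^2)=O(s^3)$ atoms. The negative and positive parts of $T$ are the required mixtures. $\Box$
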